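# A Short Convergence Proof for the Distributed Auction Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed auction algorithm of Zavlanos, Spesivtsev and Pappas assigns $n$ agents to $m\ge n$ tasks using only messages between neighbors. We give a short, self-contained proof of its convergence and near-optimality on networks that are connected at all times, from any consistent initial state. The idea is to follow the *lowest* price of each task in the network. Every bid, however outdated, soon raises this price by the minimum increment $\epsilon$, so there is no need to ask which agents are correctly informed. The final benefit is within $n\epsilon$ of the optimum if $m=n$ or if all initial prices are equal, and we show that the guarantee can fail otherwise. For equal initial prices the same argument bounds the number of rounds by $O(\tau n(1+C/\epsilon))$, where $C$ is the range of the benefits and $\tau\le n-1$ is the time a message needs to cross the network. On fixed networks this improves the original bound by a factor of $n$.**

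## I. INTRODUCTION

In the linear assignment problem, every agent must receive a task of its own, and the sum of the resulting benefits is to be as large as possible. We are concerned with its networked form, in which an agent knows only its own benefits and talks only to its current neighbors.

The Hungarian method [1] solves the problem centrally. Bertsekas' auction algorithm [2], [3] lets the agents compete by raising task prices, and Bertsekas and Castañon [4] showed that it tolerates outdated prices when a shared memory records the highest bids. Zavlanos, Spesivtsev and Pappas [5] replaced that memory by local copies of the prices, which are reconciled by taking maxima over neighbors. Their main result is that this algorithm terminates with a total benefit within $n\epsilon$ of the optimum. Related combinations of auctions and consensus appear in [6], [7], and a different auction, for unweighted matching, was recently simplified in [8].

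The difficulty in the networked setting is that a bid based on old information need not raise the highest price of its task. The proof in [5] therefore classifies the agents, for each task and time, as informed or uninformed. It argues that the bids of uninformed agents can be discarded and applies the classical argument to the rest. The running time is derived separately, by following a scenario argued to be the worst one. The closest other analysis is that of Naparstek and Leshem [9], for a variant in which prices are private and the wireless channel selects the winners. They pass from local to global equilibrium conditions, prove termination, and then count the bids of each agent, which gives a bound quadratic in $n$.

We use the lowest price of a task instead of the highest. Every bid exceeds it by $\epsilon$, so all bids can be treated alike, and a single count gives both termination and the running time. No global equilibrium condition has to be maintained along the way. Each agent is always content with its own prices, and after a pause in the bidding all agents have the same prices. The proof needs no classification of agents, no worst-case scenario and no dual problem, and it uses no result from the literature.

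Several ingredients are not ours. Almost equilibria, the use of an unclaimed task to bound prices, and the final summation that gives $n\epsilon$ are due to Bertsekas [2], [3]. The local equilibrium condition appears in [5], [9], and following an extreme value is a familiar device in agreement algorithms [10]. What we simplify is the passage from the local updates to a terminal almost equilibrium, which is where the network enters. To our knowledge, the lowest-price argument and the resulting bound are new for this algorithm.

Section II fixes the network model. Section III states the algorithm and contains the whole proof. Section IV, on which the proof does not depend, compares the bounds with those of [5] and examines their sharpness.

## II. PROBLEM FORMULATION

There are $n\ge 2$ agents and $m\ge n$ tasks. Agent $i$ derives a benefit $\beta_{ij}\in\mathbb R$ from task $j$, and we write
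$$C\triangleq\max_{i,j}\beta_{ij}-\min_{i,j}\beta_{ij}.$$
Round $t=0,1,\dots$ leads from time $t$ to time $t+1$. During this round the agents communicate over an undirected graph $\mathcal G(t)$, in which agent $i$ has the set of neighbors $\mathcal N_i(t)$. As in [5], every $\mathcal G(t)$ is connected.

*Definition 2.1 (Propagation Time):* A positive integer $\tau$ is a propagation time if a message held by any agent at any time $t$, and relayed to all neighbors in every round, reaches all agents by time $t+\tau$.

One can always take $\tau=n-1$, because by connectivity the message reaches a new agent in every round until all have it (cf. [11]). On a fixed network one can take the diameter. We fix a propagation time $\tau$, which the algorithm need not know.

*Problem 1 (Networked Assignment):* Using communication between neighbors only, find an injective map $\alpha:\{1,\dots,n\}\to\{1,\dots,m\}$ whose total benefit $\sum_i\beta_{i\alpha(i)}$ is close to the maximum over all such maps.

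## III. THE DISTRIBUTED AUCTION AND ITS CONVERGENCE

Fix $\epsilon>0$. We say that agent $i$ is *content* with task $j$ at prices $p_1,\dots,p_m$ if
$$\beta_{ij}-p_j\ \ge\ \beta_{ik}-p_k-\epsilon\qquad\text{for all tasks }k. \tag{1}$$
An assignment and a common price vector are *almost at equilibrium* if every agent is content with its task.

At time $t$, agent $i$ *holds* a task $\alpha_i(t)$, possibly the same as other agents. It also stores a table with one *record* $r_{ij}(t)=(p_{ij}(t),b_{ij}(t))$ for each task $j$. A record consists of a price and a *label*, which is the index of a bidder, or $0$ for none. Records are ordered lexicographically, so the larger label wins a tie in price. In this notation the algorithm of [5] reads as follows.

---

**Algorithm 1** Round $t$ for agent $i$

1. *Merge.* For each task $j$, let $(\bar p_j,\bar b_j)$ be the largest of the records $r_{kj}(t)$, $k\in\mathcal N_i(t)\cup\{i\}$.
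2. *Stay.* If $\bar b_{\alpha_i(t)}=i$, keep the task $\alpha_i(t)$ and store the merged table.
3. *Bid.* Otherwise, move to any task $j$ that maximizes $\beta_{ij}-\bar p_j$. Store the merged table with the record of $j$ replaced by $(q,i)$, where $q$ is given by (2).

---

The bid is
$$q=x_j+v-w+\epsilon,\qquad v=\max_k\{\beta_{ik}-x_k\},\qquad w=\max_{k\ne j}\{\beta_{ik}-x_k\}. \tag{2}$$
The formulas printed in [5] use the old prices $x_k=p_{ik}(t)$. It is also natural to use the merged prices $x_k=\bar p_k$. We cover both versions, since all we need from (2) is
$$p_{ij}(t)+\epsilon\ \le\ q\ \le\ \beta_{ij}-\beta_{ik}+\bar p_k+\epsilon\qquad\text{for all }k\ne j. \tag{3}$$
To see this, note that $v=\max\{\beta_{ij}-x_j,\,w\}$, so $q=\epsilon+\max\{\beta_{ij}-w,\,x_j\}$. The left inequality follows from $x_j\ge p_{ij}(t)$. The right one follows from $w\ge\beta_{ik}-\bar p_k$ and from $x_j\le\bar p_j\le\beta_{ij}-\beta_{ik}+\bar p_k$, which holds by the choice of $j$.

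The initial prices are arbitrary nonnegative numbers and may differ between agents. We assume throughout that the initial state is *consistent*, in the following sense:

- As in [5], each agent $i$ is content with $\alpha_i(0)$ at its own prices, and $b_{i\alpha_i(0)}(0)=i$.
- No label is forged: an initial record for task $j$ labeled $i$ is at most $r_{ij}(0)$.

The second condition concerns labels that [5] leaves unspecified, and it holds if they are set to $0$. Thus any initial prices extend to a consistent state. Let
$$S\triangleq\max\{p_{ij}(0): 1\le i\le n,\ j\ne\alpha_i(0)\},$$
and call task $j$ *raised* at time $t$ if $p_{ij}(t)>S$ for some $i$. Adding one constant to all prices does not affect a run, so for equal initial prices we may take $S=0$.

*Proposition 3.1:* No record $r_{ij}(t)$ decreases with $t$. Moreover, at every time $t$:

(a) each agent $i$ has $b_{i\alpha_i(t)}(t)=i$ and is content with $\alpha_i(t)$ at its own prices;

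(b) each raised task is held by an agent that does not bid in round $t$.

*Proof:* Merging cannot lower a record, and by (3) a bid exceeds the bidder's old price. So records never decrease. Every record labeled $i$ is a copy of an initial record or of a bid by $i$, and hence never exceeds $i$'s own current record for that task.

Part (a) holds initially. After a bid it holds by the right inequality in (3). If agent $i$ stays, the merged record of its task is labeled $i$ and therefore equals its own. The price of its task is then unchanged and no other price has fallen, so (a) persists.

For (b), let $r$ be the largest record in the network for a raised task $j$ at time $t$. Its price exceeds $S$, so it originated, initially or by a bid, as the record $r_{ij}(s)$ of an agent $i$ holding $j$ at some time $s\le t$. No larger record for $j$ exists up to time $t$. Hence, in each of the rounds $s,\dots,t$, the merged record of $i$ for $j$ is $r$, which is labeled $i$, and the agent stays. ∎

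We say that the algorithm has *terminated* once all tables coincide and no table or task changes again. The next result is proved by following the *floor* of each task,
$$\ell_j(t)\triangleq\min_i p_{ij}(t),$$
which is nonnegative and nondecreasing in $t$.

*Proposition 3.2:* The algorithm terminates within $\tau(2B+1)$ rounds, where
$$B\triangleq n\Big(1+\frac C\epsilon\Big)+\frac{mS}{\epsilon}.$$
The final assignment is injective and is almost at equilibrium with the final prices.

*Proof:* If nobody bids for $\tau$ consecutive rounds, the agents only take maxima, so afterwards all tables coincide. By Proposition 3.1(a), the common table labels the task of agent $i$ with $i$. Hence the tasks held are distinct, and nobody bids again. By the same statement, every agent is content at the common prices. It remains to find such a pause.

We claim that a bid for task $j$ in round $t$ implies
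$$\ell_j(t)\le C+S\qquad\text{and}\qquad \ell_j(t+1+\tau)\ge\ell_j(t)+\epsilon. \tag{4}$$
By Proposition 3.1(b), the raised tasks are held by agents other than the bidder, so at most $n-1<m$ tasks are raised. Some task $k$ therefore has $\bar p_k\le S$. The bidder likes $j$ at least as much as $k$, which gives $\ell_j(t)\le\bar p_j\le C+S$.

For the second inequality, put $\theta=\ell_j(t)+\epsilon$. By (3), every bid for $j$ from round $t$ on is at least $\theta$. So the bidder's price for $j$ is at least $\theta$ at time $t+1$. Any agent that subsequently hears such a price also ends the round with one, whether it keeps the merged price or bids for $j$. After $\tau$ more rounds this includes every agent, which proves (4).

Now cut the rounds into blocks of length $2\tau$. If the first half of a block contains a bid, charge the block to the task of one such bid. By (4), the floor of that task is at most $C+S$ when the block begins, and it has grown by at least $\epsilon$ when the block ends. Thus a task is charged at most $1+(C+S)/\epsilon$ times, and at most $S/\epsilon$ times if it is never raised. Raised tasks remain raised, so by Proposition 3.1(b) at most $n$ tasks are ever raised. Hence at most $B$ blocks are charged, and the first uncharged block begins with the required pause. ∎

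Every bid changes a price, so the proof also justifies stopping once no price in the network has changed for $\tau$ rounds. We can now state the main result.

*Theorem 3.3 (cf. [5, Theorem 3.3]):* On a network that is connected at all times, and from any consistent initial state, Algorithm 1 terminates within $\tau(2B+1)$ rounds with an injective assignment $\alpha$ whose total benefit is within $n\epsilon+(m-n)S$ of the maximum. In particular, it is within $n\epsilon$ of the maximum if $m=n$, whatever the initial prices, and for every $m\ge n$ if the initial prices are equal.

*Proof:* Termination is Proposition 3.2. Let $p_j\ge0$ be the final prices and let $\sigma$ be any injective assignment. Summing (1) over the agents, with $j=\alpha(i)$ and $k=\sigma(i)$, gives
$$\sum_i\beta_{i\sigma(i)}-\sum_i\beta_{i\alpha(i)}\ \le\ n\epsilon+\sum_i p_{\sigma(i)}-\sum_i p_{\alpha(i)}\ \le\ n\epsilon+\sum_{j\text{ not held}}p_j .$$
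Exactly $m-n$ tasks are not held, and by Proposition 3.1(b) each has price at most $S$. ∎

As usual [3], in either of the two cases named in the theorem, integer benefits and $\epsilon<1/n$ make the final assignment exactly optimal.

## IV. PERFORMANCE & THE ROLE OF THE NETWORK TOPOLOGY

The running time stated in [5, Proposition 3.2] is $O(\Delta n^2\lceil C/\epsilon\rceil)$, where $\Delta$ is the largest diameter of the network. For equal initial prices and $C>0$, Proposition 3.2 with $\tau=n-1$ gives $O(n^2\lceil C/\epsilon\rceil)$. This implies the bound of [5] and removes the factor $\Delta$. On a fixed network, $\tau=\Delta$ gives $O(\Delta n\lceil C/\epsilon\rceil)$.

The statements in [5] make no reference to the initial state, but some dependence on it is unavoidable. In the following examples, benefits and labels that are not specified are $0$, except that each agent labels its own task. The number $M$ is large.

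1. *Benefit.* Let $n=2$, $m=3$ and $\beta_{13}=\beta_{23}=M$. Both agents start with prices $(0,0,M)$, and agent $i$ holds task $i$. Nobody ever bids, and the loss is $M=(m-n)S$. So the $n\epsilon$ guarantee fails for $m>n$ and arbitrary initial prices.

2. *Running time.* Let $n=m=3$ and $\beta_{i1}=\beta_{i2}=\epsilon$ for all $i$, so that $C=\epsilon$. All agents start with prices $(0,0,M)$ and hold task 1. Task 3 must eventually receive a bid, which requires prices above $M$ for the other two tasks. By (3), the highest price on those two tasks grows by at most $\epsilon$ per round. So at least $M/\epsilon$ rounds are needed.

3. *Forged labels.* Let $n=m=2$ and $\beta_{21}=M$, and let agent $i$ hold task $i$. All prices start at zero, except for the forged record $r_{21}(0)=(M,1)$. Nobody ever bids, and the loss is $M$.

Finally, the order $n^2C/\epsilon$ is attained on the line topology. We take a price war of the classical kind [12] and place successive bidders far apart.

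*Proposition 4.1:* Let $n=m\ge3$ and let $C/\epsilon$ be a positive integer. There are benefits of range $C$, a fixed line network, a consistent initial state with zero prices and a way of choosing among equally good tasks for which the merged-price version of Algorithm 1 takes at least $(n-2)^2C/(2\epsilon)$ rounds.

*Proof:* Let $\beta_{ij}=C$ for $j<n$ and $\beta_{in}=0$. Order the agents along the line as $1,3,5,\dots,2,4,6,\dots$. For an integer $h$, let $a(h)\in\{1,\dots,n\}$ and $j(h)\in\{1,\dots,n-1\}$ be its residues modulo $n$ and $n-1$. Agents $a(h-1)$ and $a(h)$ are at least $n/2-1$ links apart. For $1-n\le h\le0$, let $a(h)$ start with task $j(h)$ and put $q_h=0$. All remaining labels are $0$.

We show by induction that, for $1\le h\le(n-2)C/\epsilon$, the $h$-th bid can be placed by $a(h)$ for $j(h)$ at price $q_h=\epsilon\lceil h/(n-2)\rceil$, with knowledge of all the highest prices.

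Before this bid, the largest records of tasks $1,\dots,n-1$ belong to $a(h-n+1),\dots,a(h-1)$ and have prices $q_{h-n+1}\le\dots\le q_{h-1}$. These agents stay. The remaining agent $a(h)$ holds $j(h-n)=j(h-1)$, and it bids when the record of $a(h-1)$ reaches it. Whole tables are exchanged, and in this version no merged price is lowered, so that record arrives together with all the highest prices.

The agent may choose the cheapest of the first $n-1$ tasks, namely $j(h-n+1)=j(h)$. Since $q_{h-n+2}<C$, task $n$ plays no role, and (2) gives the bid $q_{h-n+2}+\epsilon=q_h$. This completes the induction. Each of these $(n-2)C/\epsilon$ bids takes at least $n/2-1$ further rounds. ∎

## V. CONCLUSIONS

We proved that the distributed auction algorithm of [5] converges on networks that are connected at all times, from any consistent initial state. The proof rests on the observation that every bid lifts the lowest price of its task, while a pause in the bidding ends the auction. It gives the $n\epsilon$ guarantee when $m=n$ or the initial prices are equal, and an explicit correction term otherwise. For equal initial prices it also gives a bound of $O(\tau n(1+C/\epsilon))$ rounds, whose order is attained on a line network by the merged-price version with unfavorable tie-breaking.
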